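\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Lt}{\mathrm{Lt}^{*}}

\title{When Coloring Is Easy: NP-Hardness of Approximating Heterogeneous Block Schedules on Chordal and Perfect Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transactions of a block can be executed concurrently as long as conflicting ones do not overlap. Hay and Friedman proved that minimizing the resulting latency is NP-hard, and that for transactions of equal length the problem is exactly graph coloring. Their reduction does not show how much difficulty comes from unequal lengths.

We study this question on conflict graphs that can be colored optimally in polynomial time. On chordal graphs, we prove that for every constant $C$ it is NP-hard to approximate the optimal latency within $C$, even when all lengths are bounded by a constant that depends on $C$. On perfect graphs with a fixed number $k$ of distinct lengths, we prove that the best polynomial-time ratio is exactly $k$ unless $\mathrm P=\mathrm{NP}$. We complement these results with a randomized $O(\varepsilon^{-1}\log\log n)$-approximation for chordal blocks of $n$ transactions, which runs in time $2^{O(n^\varepsilon)}$ up to polynomial factors.
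\end{abstract}

\section{Introduction}\label{sec:intro}

Every validator of a blockchain executes every transaction, and all validators must reach the same state. Running transactions on many cores shortens this work, provided that everyone resolves conflicts in the same way. Hay and Friedman~\cite{HF} observed that the order in which a block lists its transactions need not be used for this purpose. Any deterministically chosen acyclic orientation of the conflict graph is safe, and one should look for an orientation of minimum \emph{latency}, that is, minimum weighted depth.

Their main result is that this problem is NP-hard, and that for \emph{homogeneous} blocks, in which all transactions have the same length, it is equivalent to vertex coloring. For \emph{heterogeneous} blocks, they give examples in which minimum colorings and minimum weighted colorings yield suboptimal schedules.

On arbitrary graphs, the equivalence already implies that approximation within $n^{1-\varepsilon}$ is NP-hard~\cite{Zuc}. This tells us nothing about the effect of the lengths. To isolate that effect, we consider perfect graphs and their subclass of chordal graphs, on which homogeneous blocks are scheduled optimally in polynomial time. For these classes, exact heterogeneous scheduling is known to be NP-hard~\cite{GJ}, and ratio $O(\log n)$ is achievable~\cite{PPR}. Pemmaraju, Penumatcha and Raman~\cite{PPR} pointed out that no constant-factor algorithm is known for perfect graphs. We show that none exists unless $\mathrm P=\mathrm{NP}$, even for chordal graphs.

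\paragraph*{Summary of Contributions}
We work in the model of~\cite{HF}, with an unbounded number of cores.
\begin{enumerate}
\item For every $C$ there is a constant $\rho$ such that approximating the optimal latency within $C$ is NP-hard for chordal conflict graphs and lengths in $\{1,\dots,\rho\}$ (Theorem~\ref{thm:chordal}).
\item For perfect conflict graphs and $k$ distinct lengths, coloring each length separately gives ratio $k$. For every fixed $k\ge2$ and $\varepsilon>0$, ratio $k-\varepsilon$ is NP-hard (Theorem~\ref{thm:perfect}). Here the lengths may grow with $n$. Thus the optimality of coloring, proved in~\cite{HF} for $k=1$, extends on perfect graphs to optimality among polynomial-time algorithms for every fixed $k$, unless $\mathrm P=\mathrm{NP}$.
\item Chordal blocks have a randomized $O(\varepsilon^{-1}\log\log n)$-approximation in time $2^{O(n^\varepsilon)}$, up to polynomial factors (Theorem~\ref{thm:alg}). Hence NP-hardness on chordal graphs cannot extend to a factor $\omega(\log\log n)$, unless NP has randomized $2^{O(n^\varepsilon)}$-time algorithms for every $\varepsilon>0$.
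\end{enumerate}

\paragraph*{Paper Roadmap}
\S\ref{sec:background} gives the model and the results we rely on. \S\ref{sec:layered} describes the structure shared by both reductions. We treat chordal graphs in \S\ref{sec:chordal}, perfect graphs in \S\ref{sec:perfect}, and the algorithm in \S\ref{sec:alg}. Related work appears in \S\ref{sec:related} and open questions in \S\ref{sec:discussion}.

\section{Background}\label{sec:background}

\subsection{Schedules and Latency}

A \emph{block} consists of $n$ transactions, an undirected conflict graph on them, and a positive integer length for each transaction. Every graph can occur: create one object per edge and let both endpoints write to it. A \emph{schedule} is a directed acyclic graph on the transactions that joins every conflicting pair by a directed path. Its \emph{latency} is the largest total length of the transactions on a path. We write $\Lt$ for the minimum latency.

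\begin{definition}[Timetable]
A \emph{timetable} gives each transaction of length $p$ an interval $[a,a+p)$, with $a$ a nonnegative integer, so that conflicting transactions get disjoint intervals. Its latency is the largest right endpoint.
\end{definition}

A schedule yields a timetable of the same latency: start each transaction when its last predecessor ends. A timetable yields a schedule of no larger latency: direct each conflict forward in time. We therefore work with timetables.

\paragraph{Alignment} A timetable is \emph{aligned} if each transaction starts at a multiple of its length. Any timetable can be aligned by at most doubling its latency, because the stretched interval $[2a,2a+2p)$ contains an interval $[a'p,(a'+1)p)$.

\subsection{Coloring Each Length Separately}

A graph is \emph{perfect} if the chromatic number of every induced subgraph equals its clique number. Perfect graphs can be colored optimally in polynomial time~\cite{GLS}. A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, it can be built by adding vertices one at a time, each adjacent to a clique. Chordal graphs and complements of bipartite graphs are perfect, and gluing two perfect graphs along a clique preserves perfection~\cite{Gol}.

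\begin{lemma}\label{lem:k}
For a block with a perfect conflict graph and at most $k$ distinct lengths, a timetable of latency at most $k\omega\le k\Lt$ can be found in polynomial time. Here $\omega$ is the largest total length of a clique.
\end{lemma}
\begin{proof}
Color the transactions of length $p$ with the minimum number $\chi_p$ of colors. They contain a clique of size $\chi_p$, so $p\chi_p\le\omega$. Run all color classes of all lengths one after another.
\end{proof}

\subsection{Tools}

We use two consequences of the PCP theorem~\cite{ALMSS}.

\paragraph{Label Cover} An instance is a bipartite graph with alphabets $\Sigma$ and $\Sigma'$ for its two sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\gamma>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges. This holds for biregular graphs whose degrees and alphabets depend only on $\gamma$~\cite{Raz,Fei}.

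\paragraph{Gap 3-Coloring} For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic~\cite{Pet}.

\paragraph{Limited Independence} Fix $\kappa$ and a power of two $D$. One can construct in polynomial time a sample space of size polynomial in $q$ that carries $q$ uniform, $\kappa$-wise independent variables in $\{1,\dots,D\}$. It is obtained by evaluating a random polynomial of degree less than $\kappa$ over a field of characteristic two.

\section{Layered Blocks}\label{sec:layered}

Both reductions exploit fragmentation: a few short transactions, if scattered, keep long ones out of a large part of the timeline. Robson's adversary for online memory allocation~\cite{Rob} uses the same effect. We write all moves of an adversary into the conflict graph, so that a timetable must answer all of them at once.

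\begin{definition}[Layered Block]
Take a rooted tree with its root at level $1$ and all leaves at level $L$, and lengths $p_1<\dots<p_L$, each dividing the next. Every node $\nu$ at level $j$ has:
\begin{itemize}
\item a \emph{bundle} $X_\nu$, which is a clique of new transactions of length $p_j$;
\item a clique $K_\nu$ of \emph{blockers}, chosen among the bundle and the blockers of its parent. The root has no blockers.
\end{itemize}
Every conflict lies inside a bundle or joins $X_\nu$ to $K_\nu$ for some $\nu$.
\end{definition}

\begin{lemma}\label{lem:layered}
The conflict graph of a layered block is perfect. It is chordal if $X_\nu\cup K_\nu$ is a clique for every $\nu$.
\end{lemma}
\begin{proof}
Add the bundles from the root downward. The set $X_\nu\cup K_\nu$ is a union of two cliques, so it induces a perfect graph, and it is glued to the earlier graph along the clique $K_\nu$. In the second case, the earlier neighbors of each new transaction form a clique.
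\end{proof}

A \emph{$j$-cell} is an interval $[ap_j,(a+1)p_j)$ with $a$ an integer. Any two cells are nested or disjoint. A \emph{random branch} $\nu_1,\dots,\nu_L$ starts at the root and repeatedly moves to a uniformly chosen child. A random descendant of a given node is chosen in the same way.

\section{Chordal Conflict Graphs}\label{sec:chordal}

\begin{theorem}[No Constant Ratio]\label{thm:chordal}
For every integer $C\ge1$ there is a constant $\rho$ for which the following is NP-hard. Given an integer $T$ and a block with a chordal conflict graph and lengths in $\{1,\dots,\rho\}$, distinguish $\Lt\le T$ from $\Lt>CT$.
\end{theorem}

We reduce from set cover. An exact cover will let all bundles share one stretch of time. When no small cover exists, every bundle leaves a remainder that fragments the time around it. One remainder costs little, and the main work is to show that the costs accumulate over the levels.

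\subsection{The Covering Problem}

\begin{lemma}\label{lem:cover}
For every $b_0\ge1$ there are integers $d\ge2$ and $\Delta$ for which the following is NP-hard. We are given a universe $U$ of size $\mu\Delta$ and an indexed family of subsets of size $\Delta$, with each element in at least one and at most $d$ sets. We must distinguish:
\begin{description}
\item[Yes:] some $\mu$ of the sets partition $U$;
\item[No:] for every real $b\in[1,b_0]$, any collection of at most $b\mu$ sets leaves at least a $2^{-4b-2}$ fraction of $U$ uncovered.
\end{description}
\end{lemma}

This is the reduction of Lund and Yannakakis~\cite{LY}. We need its soundness for all $b$ simultaneously, so we give the proof in Appendix~\ref{app:chordal}.

\subsection{The Transformation}

\paragraph{Parameters} Let $R=64C$, and choose an integer $h_0$ with $2^{h_0}>288CR$. For $r=1,\dots,R$, put
\[
h_r=2^rh_0,\qquad L_r=2^{h_r}L_{r+1},\qquad\text{where }L_{R+1}=1 .
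\]
The number of levels is $L=L_1$. Take an instance of Lemma~\ref{lem:cover} with $b_0=h_R$. Let $N$ be a large constant, to be fixed in Lemma~\ref{lem:tags}, and define
\[
M_{L+1}=N,\qquad M_j=2\Delta M_{j+1}^{\,d}\quad(j\le L),\qquad p_j=M_1/M_j,\qquad T=\mu M_1 .
\]
Each ratio $p_{j+1}/p_j$ is even and at least $N$. All lengths are at most the constant $\rho=M_1$. We also use $(L+1)$-cells, although no transaction has length $p_{L+1}$.

\paragraph{Tags} A \emph{$j$-tag} is a pair $(S,c)$, where $S$ is one of the given sets and $c\subseteq[0,M_1)$ is a $j$-cell. For $j\le L$, the tags formed by $S$ with the $j$-cells numbered $2a$ and $2a+1$ are \emph{mates}. A \emph{$j$-marking} marks exactly one tag in each pair of mates, so it is described by one bit per pair.

\paragraph{Bundles} A bundle at level $i$ has a transaction $(u,c_1,\dots,c_d)$ for every $u\in U$ and every choice of $(i+1)$-cells $c_1,\dots,c_d\subseteq[0,M_1)$. Its total length is $\mu\Delta M_{i+1}^dp_i=T/2$.

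Let $S_1,\dots,S_{d'}$ be the sets containing $u$, in a fixed order. For each $j>i$ and $a\le d'$, the transaction \emph{carries} the $j$-tag formed by $S_a$ and the $j$-cell containing $c_a$. Counting within one bundle at level $i$ gives:
\begin{align}
&\text{each $j$-tag is carried by exactly }\Delta M_{i+1}^d/M_j=p_j/(2p_i)\text{ transactions;}\label{eq:deg}\\
&\text{two distinct $j$-tags are both carried by at most }p_j/(2Np_i)\text{ transactions.}\label{eq:codeg}
\end{align}
For \eqref{eq:codeg}, two $j$-tags with the same set are never carried together. Tags with different sets restrict different coordinates, which costs a further factor $M_j\ge N$.

\paragraph{Blockers} For $2\le j\le L$, fix a polynomial-size sample space of $j$-markings whose bits are uniform and $dM_1$-wise independent. Each node at level $j-1$ has one child for each sample. The blockers of the child are those transactions, among the parent's bundle and blockers, \emph{all of whose $j$-tags are marked}. Every bundle conflicts with all of its blockers.

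\paragraph{Polynomial Time} The tree has constant depth and polynomial degree, and each bundle has $O(|U|)$ transactions. The conflict graph is chordal by Lemma~\ref{lem:layered}.

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
In the Yes case, $\Lt\le T$.
\end{lemma}
\begin{proof}
Divide $[0,T)$ into $\mu$ copies of $[0,M_1)$, one for each set of the partition. Consider a transaction $(u,c_1,\dots,c_d)$ of a node at level $i$, and let $S_a$ be the set of the partition that contains $u$. We run the transaction in the copy belonging to $S_a$, in an $i$-cell $c\subseteq c_a$ such that $(S_a,c)$ is unmarked at this node. At the root we use an arbitrary marking.

There are exactly $p_{i+1}/(2p_i)$ such cells in $c_a$. By \eqref{eq:deg}, this is also the number of transactions of the bundle sent there, so each can have its own cell.

A blocker of a node at level $j$ runs inside the cell named by one of its $j$-tags, and that tag is marked at the node. The node's bundle uses only unmarked cells. Hence no conflicting transactions overlap.
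\end{proof}

\subsection{Soundness}

Assume that we are in the No case, and suppose that $\Lt\le CT$. Fix an aligned timetable within $[0,2CT)$. We will use it to cover most of one bundle by few tags. The next lemma shows that this is impossible, even if the tags come from different levels. Give each $j$-tag the \emph{weight} $p_j/T$.

\begin{lemma}\label{lem:mixed}
Let $1\le2b\le b_0$, and let $F$ be a family of tags of levels greater than $i$, of total weight at most $b$. Then at least a $2^{-8b-3}$ fraction of any bundle at level $i$ carries no tag of $F$.
\end{lemma}
\begin{proof}
Independently for each set $S$, choose a uniform $(i+1)$-cell $c_S\subseteq[0,M_1)$. Select $S$ if $F$ contains a tag $(S,c)$ with $c\supseteq c_S$. A $j$-tag causes a selection with probability $p_j/M_1$, so the expected number of selected sets is at most $b\mu$. With probability at least $1/2$ there are at most $2b\mu$ of them. A uniform $u\in U$ is therefore uncovered with probability at least $\frac12\,2^{-8b-2}$.

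Given $u$, the cells $c_S$ with $S\ni u$ are distributed like the corresponding coordinates of a uniform transaction $(u,c_1,\dots,c_d)$. So this probability equals the fraction in the statement.
\end{proof}

Let $\nu$ be a node at level $i$, and let $c\subseteq[0,2CT)$ be a $j$-cell with $i<j\le L$. Define $f_\nu(c)$ as the probability that no transaction of $X_\nu$ running inside $c$ is a blocker of a random level-$j$ descendant of $\nu$. The bundle of that descendant occupies $c$ with probability at most $f_\nu(c)$.

\begin{lemma}\label{lem:tags}
Let $\eta=2^{-h_R}$, and let $N$ be large enough in terms of $d$, $L$ and $h_R$. If $f_\nu(c)\ge2^{-h}$ for an integer $1\le h\le h_R$, then there is a family of at most $h$ $j$-tags such that at most $\eta p_j/p_i$ transactions of $X_\nu$ inside $c$ carry none of them.
\end{lemma}

Each tag that is frequent in $c$ gives a chance of about one half to block the cell, so there cannot be many frequent tags. The proof is in Appendix~\ref{app:chordal}.

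\begin{definition}[Good Cell]
For a node $\nu$ at level $i$, a $j$-cell $c\subseteq[0,2CT)$ with $j\le L$ is \emph{good of stage $r$} if
\[
L_{r+1}<j-i\le L_r\qquad\text{and}\qquad f_\nu(c)\ge2^{-h_r}.
\]
\end{definition}

Later stages thus use shorter cells and allow more tags.

\begin{lemma}\label{lem:node}
There is a node $\nu$ such that, for every $r\in\{1,\dots,R\}$, at most a $32CR\,2^{-h_r}$ fraction of $X_\nu$ lies in no good cell of stage $r$.
\end{lemma}
\begin{proof}
Denote this fraction by $\sigma_r(\nu)$. Fix $r$ and take a random branch. Call $x\in X_{\nu_i}$ \emph{lonely} if fewer than $4L_{r+1}$ of the bundles $X_{\nu_j}$ with $i<j\le\min(i+L_r,L)$ overlap $x$ in time. By alignment, $X_{\nu_j}$ overlaps $x$ exactly when it occupies the $j$-cell containing $x$.

Condition on $\nu_i$, and suppose that $x$ lies in no good cell of stage $r$. The expected number of these bundles that overlap $x$ is at most
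\[
L_{r+1}+2^{-h_r}L_r=2L_{r+1}.
\]
Hence $x$ is lonely with probability at least $1/2$.

Now fix a branch and a point in time. Split the levels into $L/L_r$ groups of $L_r$ consecutive levels. Among the levels of a group whose bundles are running at that time, only the last $4L_{r+1}$ can be running a lonely transaction. So at most $4\cdot2^{-h_r}L$ lonely transactions run at any time. Integrating over $[0,2CT)$ and taking expectations gives
\[
\frac12\cdot\frac T2\sum_{i=1}^{L}\mathbb E\,\sigma_r(\nu_i)\le 8CT\,2^{-h_r}L .
\]
For a uniform level $i$, it follows that $\mathbb E\sum_r2^{h_r}\sigma_r(\nu_i)\le32CR$. Some node attains at most this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
By Lemma~\ref{lem:yes}, it remains to derive a contradiction from the timetable fixed above. Take the node $\nu$ of Lemma~\ref{lem:node}, and consider the cells that are inclusion-maximal among its good cells of all stages. They are pairwise disjoint. Let $u_rT$ be the total length of those of stage $r$, so that $\sum_ru_r\le2C$.

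For each maximal good cell of stage $q$, Lemma~\ref{lem:tags} supplies at most $h_q$ tags. Let $F_r$ consist of all tags supplied in stages $q\le r$. Its weight is at most $\sum_{q\le r}h_qu_q$.

A good cell of stage $r$ lies in a maximal good cell of stage at most $r$, because later stages use shorter cells. So a transaction of $X_\nu$ that carries no tag of $F_r$ either lies in no good cell of stage $r$, or is one of the exceptions allowed by Lemma~\ref{lem:tags}. The exceptions have total length at most $\eta\cdot2CT$. The fraction of $X_\nu$ carrying no tag of $F_r$ is therefore at most
\[
32CR\,2^{-h_r}+4C\eta\le36CR\,2^{-h_r}<2^{-h_r/2-3},
\]
where the last step uses $2^{h_r/2}\ge2^{h_0}>288CR$. Lemma~\ref{lem:mixed} with $b=h_r/16$ now shows that
\[
\sum_{q\le r}h_qu_q>h_r/16\qquad\text{for every }r .
\]
Divide by $h_r$ and sum over $r$:
\[
\frac R{16}<\sum_{q}u_q\sum_{r\ge q}2^{q-r}\le2\sum_qu_q\le4C .
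\]
This contradicts $R=64C$.
\end{proof}

\section{Perfect Conflict Graphs with $k$ Lengths}\label{sec:perfect}

The previous construction spends many lengths on each unit of the gap. If a bundle may conflict with only some of its blockers, every additional length can be made to cost almost a full $T$.

\begin{theorem}[Exact Threshold]\label{thm:perfect}
Fix $k\ge2$ and $\varepsilon>0$. Given an integer $T$ and a block with a perfect conflict graph and $k$ distinct lengths, each at most $n$, it is NP-hard to distinguish $\Lt\le T$ from $\Lt>(k-\varepsilon)T$. Hence the ratio $k$ of Lemma~\ref{lem:k} is optimal unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\subsection{The Transformation}

We reduce from Gap 3-Coloring on a graph with $m$ edges, using the colors $\mathbb Z_3$. Each transaction will state colors for a few edges. A long transaction will be able to overlap many short ones only if their statements agree.

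\paragraph{Parameters} Choose $\delta=1/D$, with $D$ a power of two, and integers $t,s$ such that
\[
k^2(k+3)\delta<\min(\varepsilon,1),\qquad(1-\gamma/2)^t\le\delta^3/4,\qquad(1-\gamma/24)^s\le\delta .
\]
A \emph{question} is a $t$-tuple of edges. An \emph{answer} gives two different colors to the endpoints of each edge in the tuple, separately in each coordinate. A question thus has $6^t$ answers. A \emph{pad} is an array $z$ with rows $2,\dots,k$ and columns $1,\dots,D$, whose entries $z[l,b]$ are $s\times t$ matrices over $\mathbb Z_3$.

Let $Q$ be $6^t$ times the number of pads, which is a constant. Let $B=m^t$. By taking disjoint copies of the input graph, we may assume that $B\ge4Q/\delta^4$. There are $L=k$ levels, with
\[
p_i=B^{i-1},\qquad T=QB^k .
\]

\paragraph{Bundles} Number the questions from $0$ to $B-1$, and give the $i$-cell $[ap_i,(a+1)p_i)$ the question $a\bmod B$. A bundle at level $i$ has a transaction $(c,\alpha,z)$ for every $i$-cell $c\subseteq[0,B^k)$, every answer $\alpha$ to its question, and every pad $z$. Its total length is $T$. We call $c$ the \emph{position} of the transaction. The position is only a label, and a timetable may run the transaction at any time.

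\paragraph{Blockers} A node at level $j-1$ has one child for each outcome of the following independent choices:
\begin{itemize}
\item a set $P_{j-1}$ of positions of level $j-1$, each included with probability $\delta$, pairwise independently;
\item a uniform column $b_j$;
\item vertices $v_{j,1},\dots,v_{j,s}$, each a uniform endpoint of a uniform edge.
\end{itemize}
The blockers of the child are the transactions of the parent's bundle whose position is in $P_{j-1}$, together with the parent's blockers whose position is contained in no member of $P_{j-1}$.

\paragraph{Conflicts} At a node of level $j$, consider a blocker $(c,\alpha,z)$ from level $i$ and a transaction $(c',\alpha',z')$ of the bundle. They conflict unless all of the following hold, for the choices made on the way to the node:
\begin{enumerate}
\item[(a)] $c\subseteq c'$;
\item[(b)] $z'-z$ is zero outside the entries $[l,b_l]$ with $i<l\le j$;
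\item[(c)] whenever $v_{j,a}$ is an endpoint of the $h$th edge in the question of $c$, the color that $\alpha$ gives it there is element $(a,h)$ of the matrix $(z'-z)[j,b_j]$.
\end{enumerate}
The blockers of every node form a clique. Two new blockers belong to one bundle, two inherited blockers conflict by induction, and an inherited blocker conflicts with a new one because (a) fails. By Lemma~\ref{lem:layered}, the conflict graph is perfect.

\paragraph{Polynomial Time} The tree has constant depth and polynomial degree, and the bundles have polynomial size. The root bundle alone has $T$ transactions, so all lengths are at most $n$.

\subsection{Completeness}

\begin{lemma}\label{lem:yes2}
If the input graph has a proper 3-coloring $\varphi$, then $\Lt\le T$.
\end{lemma}
\begin{proof}
Divide $[0,T)$ into $Q$ rounds of length $B^k$. Index them by pairs $(\sigma,z)$, where $z$ is a pad and $\sigma=(\sigma_1,\dots,\sigma_t)$ is a tuple of permutations of the colors. For a node $\nu$ at level $j$, define a pad $\zeta_\nu(\sigma)$ as follows. For $2\le l\le j$, element $(a,h)$ of its entry $[l,b_l]$ is $\sigma_h(\varphi(v_{l,a}))$. All other entries are zero.

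In cell $c$ of round $(\sigma,z)$, run the transaction $(c,\alpha,z+\zeta_\nu(\sigma))$ of $X_\nu$, where $\alpha$ colors the $h$th edge by $\sigma_h\circ\varphi$. For fixed $c$, the map $\sigma\mapsto\alpha$ is a bijection, since $\varphi$ is proper. Hence every transaction is run exactly once.

Suppose that a transaction of $X_\nu$ overlaps a blocker from an ancestor $\nu'$. They run in the same round and their positions are nested, which gives (a). Their pads differ by $\zeta_\nu(\sigma)-\zeta_{\nu'}(\sigma)$, which gives (b) and (c). So they do not conflict.
\end{proof}

\subsection{Soundness}

Assume now that every 3-coloring leaves at least $\gamma m$ edges monochromatic.

\begin{lemma}\label{lem:dense}
Let $\nu$ be a node at level $i<j\le k$, and let $W\subseteq X_\nu$ with $|W|\ge\delta^2B^{j-i}$. With probability at least $1-(2k+2)\delta$, every transaction in the bundle of a random level-$j$ descendant of $\nu$ conflicts with a member of $W$.
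\end{lemma}
\begin{proof}
Each position belongs to at most $Q$ members of $W$. So the number of members whose position is in $P_i$ has mean $\delta|W|$ and variance at most $\delta Q|W|$. By Chebyshev's inequality, it is below half its mean with probability at most $4Q/(\delta|W|)\le\delta$.

Given $P_i$, each of these members is dropped because of $P_{i+1},\dots,P_{j-1}$ with probability at most $k\delta$. More than half are dropped with probability at most $2k\delta$. Thus, except with probability $(2k+1)\delta$, the set $W^*\subseteq W$ of blockers at level $j$ satisfies
\[
|W^*|\ge\delta^3B^{j-i}/4 .
\]
Fix such a $W^*$. The columns and the sampled vertices are still random. There are three cases.

\emph{Two members have positions in different $j$-cells.} Then no transaction satisfies (a) with both.

\emph{Two members have different pads.} Fix an entry $[l,b]$ in which they differ. A transaction can satisfy (b) with both only if $i<l\le j$ and $b=b_l$. This has probability at most $\delta$.

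\emph{All members have the same pad and positions in the same $j$-cell.} Each question belongs to $B^{j-i-1}$ positions in this cell, so $W^*$ contains at least $\delta^3m^t/4$ distinct question--answer pairs. Let $\Lambda_h$ be the set of colored edges that occur in coordinate $h$ of these pairs. Then $\prod_h|\Lambda_h|\ge\delta^3m^t/4$, so $|\Lambda_h|\ge(1-\gamma/2)m$ for some $h$.

Call a vertex \emph{ambiguous} if $\Lambda_h$ gives it more than one color. Color each other vertex with its color in $\Lambda_h$, if it has one, and complete the coloring arbitrarily. An edge with no ambiguous endpoint occurs at most once in $\Lambda_h$, and if it occurs, it is properly colored. Such edges account for at most $(1-\gamma)m$ members of $\Lambda_h$. Any edge occurs at most six times, so at least $\gamma m/12$ edges have an ambiguous endpoint.

Each $v_{j,a}$ is therefore ambiguous with probability at least $\gamma/24$, and except with probability $\delta$ one of them is. Then two members of $W^*$ with the same pad give this vertex different colors in coordinate $h$. No transaction satisfies (c) with both.
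\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
By Lemma~\ref{lem:yes2}, it remains to bound the latency of an arbitrary timetable under the soundness assumption. Take a random branch, fix $i<j$, and condition on $\nu_i$. We estimate the time during which both $X_{\nu_i}$ and $X_{\nu_j}$ are running.

Cut the timeline into pieces of length $\delta p_j$. Call a piece \emph{dense} if it entirely contains at least $\delta^2p_j/p_i$ transactions of $X_{\nu_i}$. In any other piece, $X_{\nu_i}$ runs for at most $\delta^2p_j+2p_i\le2\delta^2p_j$ time units. The overlap splits into three parts.
\begin{itemize}
\item Each transaction of $X_{\nu_j}$ meets at most two pieces that it does not contain. These contribute at most $2\delta T$ in total.
\item Non-dense pieces contained in a transaction of $X_{\nu_j}$ contribute at most $2\delta T$.
\item By Lemma~\ref{lem:dense}, a dense piece is contained in a transaction of $X_{\nu_j}$ with probability at most $(2k+2)\delta$. Since $X_{\nu_i}$ has total length $T$, these pieces contribute at most $(2k+2)\delta T$ in expectation.
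\end{itemize}
So on some branch, the overlaps of all pairs of levels sum to at most $\binom k2(2k+6)\delta T<\varepsilon T$. Each of the $k$ bundles on that branch runs for time $T$. By inclusion--exclusion, together they occupy more than $(k-\varepsilon)T$.
\end{proof}

\section{Approximation in Subexponential Time}\label{sec:alg}

Theorem~\ref{thm:chordal} leaves a gap between constant factors and the ratio $O(\log n)$. The following algorithm limits how much of this gap a polynomial-time reduction can close.

\begin{theorem}\label{thm:alg}
For blocks with chordal conflict graphs, there are randomized algorithms that achieve the following with probability at least $1/2$.
\begin{enumerate}
\item[(i)] If all lengths are at most $\rho$, where $\rho\ge4$: ratio $O(\log\log\rho)$ in time $2^{\rho\,\mathrm{polylog}(n\rho)}$.
\item[(ii)] For arbitrary lengths and fixed $\varepsilon\in(0,1)$: ratio $O(\varepsilon^{-1}\log\log n)$ in time $2^{O(n^\varepsilon)}$ times a polynomial in the input size.
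\end{enumerate}
\end{theorem}

The algorithm covers most transactions by short timetables sampled from a linear program, and colors the rest. The proof is in Appendix~\ref{app:alg}.

\section{Related Work}\label{sec:related}

The model and the homogeneous results are due to Hay and Friedman~\cite{HF}. In graph terms, the equality of minimum depth and chromatic number is the Gallai--Hasse--Roy--Vitaver theorem. Karmegam, Kiffer and Fern\'andez Anta~\cite{KKF} give integer programs and heuristics for heterogeneous transactions on a bounded number of cores.

A timetable is also known as an interval coloring of a vertex-weighted graph~\cite{Gol}. On interval graphs this is dynamic storage allocation, which is NP-hard~\cite{GJ} and has constant-factor approximations~\cite{BKKRT}. The closest earlier work is~\cite{PPR}, which studies logarithmic approximations on chordal graphs. Theorem~\ref{thm:chordal} shows that constant ratios do not extend from interval graphs to chordal graphs unless $\mathrm P=\mathrm{NP}$. We know of no earlier proof of NP-hardness for every constant factor on chordal or perfect graphs.

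Several ingredients come from elsewhere. Keeping a few small items in order to obstruct larger ones is Robson's idea~\cite{Rob}; see~\cite{Ben} for recent work on the online problem. Widely separated lengths were used to prevent overlap in shop scheduling by Feige and Scheideler~\cite{FS} and by Mastrolilli and Svensson~\cite{MS}. Randomizing a witness so that all local answers are used equally often, as in Lemma~\ref{lem:yes2}, follows Feige and Kilian~\cite{FK}. Theorem~\ref{thm:alg} follows the round-and-approximate method of Bansal, Caprara and Sviridenko~\cite{BCS}.

\section{Discussion}\label{sec:discussion}

Unequal lengths are a source of hardness in their own right. In both constructions, the transactions of any single length form disjoint cliques, and every induced subgraph can be colored optimally in polynomial time. Better coloring algorithms therefore cannot remove the difficulty.

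These are worst-case results. Our transactions may access many objects, and the constant $\rho$ in Theorem~\ref{thm:chordal} grows very quickly with $C$. We draw no conclusion about the blocks of deployed systems.

Two questions remain open. First, we do not know whether ratio $k-\varepsilon$ is NP-hard already on chordal graphs. Second, for chordal graphs and lengths at most $\rho$, the gap we prove grows more slowly than the ratio $O(\log\log\rho)$ of Theorem~\ref{thm:alg}, and our bound on the running time of that algorithm is only quasi-polynomial for fixed $\rho$. The best polynomial-time ratio as a function of $\rho$ is not determined.

\appendix

\section{Missing Proofs from \S\ref{sec:chordal}}\label{app:chordal}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Start from Label Cover with $\gamma=1/(16b_0^2)$. Replace every vertex by as many clones as its degree, and every edge by a complete bipartite graph with the same map. All vertices now have the same constant degree $g$. The optimal fraction of satisfied edges is unchanged, as one sees by choosing a random clone of each vertex. Let $\mu$ be the number of vertices.

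The universe consists of the pairs $(e,z)$, where $e$ is an edge and $z\in\{0,1\}^{\Sigma'}$. For a left vertex $u$ with label $a$, and a right vertex $v$ with label $a'$, define
\[
S_{u,a}=\{(e,z):u\in e,\ z_{\pi_e(a)}=0\},\qquad
S_{v,a'}=\{(e,z):v\in e,\ z_{a'}=1\}.
\]
Each set has size $\Delta=g2^{|\Sigma'|-1}$, and $|U|=\mu\Delta$. Each element lies in at least one and at most $d=|\Sigma|+|\Sigma'|$ sets. A satisfying labeling gives $\mu$ sets that partition $U$.

Suppose instead that every labeling satisfies at most a $\gamma$ fraction of the edges. A collection of at most $b\mu$ sets gives each vertex $w$ a list $A_w$ of labels. By regularity, $|A_u|+|A_v|$ averages at most $2b$ over the edges $uv$. So at least half of the edges are \emph{short}, meaning that $|A_u|+|A_v|\le4b$.

Label each vertex uniformly from its list, or arbitrarily if the list is empty. A short edge with $\pi_e(A_u)\cap A_v\ne\emptyset$ is satisfied with probability at least $1/(4b^2)$. Such edges therefore form at most a $4b^2\gamma\le1/4$ fraction of all edges.

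At least a quarter of the edges are thus short and have $\pi_e(A_u)\cap A_v=\emptyset$. For such an edge, $(e,z)$ is uncovered whenever $z$ is $1$ on $\pi_e(A_u)$ and $0$ on $A_v$. This holds for at least a $2^{-4b}$ fraction of the vectors $z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tags}}

\begin{proof}
Choose an integer $m$ such that $\xi=(1-2^{-dL})^m$ satisfies $(h_R+1)\xi<2^{-h_R-1}$. Put $\lambda=\eta/(2dLm)$, and take $N\ge dLm/\lambda$.

Let $W$ be the set of transactions of $X_\nu$ inside $c$, and let $P=p_j/p_i$. Then $|W|\le P\le M_1$ and $P\ge N$. A member of $W$ becomes a blocker at level $j$ exactly when all its tags of levels $i+1,\dots,j$ are marked. This prescribes the values of at most $dL$ distinct bits. At each level, at most $dM_1$ bits are relevant to $W$, and different levels are sampled independently. Hence all relevant bits are independent and uniform.

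Call a $j$-tag \emph{frequent} if at least $\lambda P$ members of $W$ carry it. We show that the frequent tags form the required family.

\emph{Few members carry no frequent tag.} Let $W_0$ be the set of these members. The transactions that depend on a given bit all carry one of at most two $j$-tags, so at most $2\lambda P$ of them belong to $W_0$. Suppose that $|W_0|>\eta P=2dLm\lambda P$. Repeatedly choose a member of $W_0$ and discard all members that share a bit with it. This yields $m$ members with disjoint sets of bits. They become blockers independently, each with probability at least $2^{-dL}$. Thus $f_\nu(c)\le\xi<2^{-h}$, a contradiction.

\emph{There are at most $h$ frequent tags.} Fix a frequent tag $g$, and consider the members of $W$ that carry it. Any bit other than that of $g$ is relevant to at most $P/N$ of them. For a bit of level $j$, this follows from \eqref{eq:codeg}. For a bit of level $l<j$, it follows from \eqref{eq:deg} and $p_l\le p_j/N$.

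The same greedy choice now gives at least $\lambda N/(dL)\ge m$ members, any two of which share only the bit of $g$. Except with probability $\xi$, one of them has all its other bits as prescribed. It then becomes a blocker if $g$ is marked.

Suppose that there are $h+1$ frequent tags. The probability that none of them is marked is at most $2^{-h-1}$, and it is zero if two of them are mates. By a union bound,
\[
f_\nu(c)\le2^{-h-1}+(h+1)\xi<2^{-h},
\]
again a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
(i) Round all lengths up to powers of two. This at most doubles the optimum, which we now denote by $T$. Reset $\rho$ to the largest length, and let $k=O(\log(2\rho))$ be the number of distinct lengths. Let $\omega$ be the largest total length of a clique. Then $\rho\le\omega\le T\le k\omega$ by Lemma~\ref{lem:k}. A chordal graph has a tree decomposition into at most $n$ maximal cliques, computable in polynomial time~\cite{Gol}. Put $\Lambda=4k^3\ln(2n)$.

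Suppose first that $\omega\le\rho\Lambda$. Each clique has at most $\rho\Lambda$ transactions, and each transaction has at most $k\rho\Lambda$ relevant start times. Dynamic programming over the decomposition, with the start times in a clique as the state, finds an optimal timetable within the stated time.

Suppose now that $\omega>\rho\Lambda$. Call a set of transactions a \emph{configuration} if it has a timetable of latency at most $2\rho$. Consider the linear program
\[
\text{minimize }\sum_Az_A\qquad\text{subject to }\sum_{A\ni x}z_A\ge1\ \text{ for every transaction }x,\qquad z\ge0,
\]
where $A$ ranges over configurations. Group the transactions of an optimal timetable by the interval $[a\rho,(a+1)\rho)$ in which they start. Each group is a configuration, so the optimum $z^*$ is at most $\lceil T/\rho\rceil\le2T/\rho$.

Separating the dual amounts to finding a configuration of maximum weight. A configuration contains at most $2\rho$ transactions of any clique. Dynamic programming over the chosen transactions and their start times therefore solves this problem in time $(2n\rho)^{O(\rho)}$. The ellipsoid method~\cite{GLS} then solves the program within the same form of bound.

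Draw $q=\lceil z^*\ln k\rceil$ configurations independently with probabilities $z_A/z^*$, and run them consecutively, omitting repeated transactions. We may assume that $k\ge2$, since otherwise Lemma~\ref{lem:k} is exact. Each transaction remains uncovered with probability at most $1/k$, and
\[
q\le(2\ln k+1)T/\rho\le2kT/\rho .
\]
The uncovered length in a fixed clique has expectation at most $T/k$, and changing one draw changes it by at most $2\rho$. By the bounded differences inequality~\cite{McD}, it exceeds $2T/k$ with probability at most
\[
\exp\left(-\frac{2(T/k)^2}{4q\rho^2}\right)\le\exp\left(-\frac{T}{4k^3\rho}\right)\le\frac1{2n}.
\]
With probability at least $1/2$, this happens in no maximal clique. Lemma~\ref{lem:k} then schedules the uncovered transactions within time $2T$. The total latency is at most $2\rho q+2T\le(4\ln k+4)T$.

(ii) Let $p$ be the largest length. Run all transactions shorter than $p/n$ sequentially, at a cost of at most $p\le\Lt$. Round the other lengths up to powers of two, and split them into $O(1/\varepsilon)$ groups in which lengths differ by a factor of at most $n^{\varepsilon/2}$. Each group has optimal latency at most $2\Lt$. Divide the lengths in each group by the smallest one, apply (i) $O(\log(2/\varepsilon))$ times, and keep the best result. Running the groups consecutively gives the claimed ratio, time and success probability.
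\end{proof}

\end{document}
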